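\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\hel}{\mathsf{h}}
\newcommand{\pen}{\operatorname{pen}}
\newcommand{\card}{\operatorname{Card}}

\title{Blind estimation of function derivatives from a heteroscedastic
multichannel convolution model with unknown kernel and unknown widths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A function $f$ on $\R^D$ is observed in Gaussian white noise through $n$
channels whose blurring functions are dilations of one kernel. The kernel and
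the widths are unknown, and there are no calibration data. We assume that the
Fourier transforms of $f$ and of the kernel are holomorphic in a tube, nonzero
at the origin, and of exact polynomial decay. They may have zeros, of bounded
order for $f$ and of order at most the decay exponent $\delta\ge1$ for the
kernel. We prove that three channels with separated widths determine $f$. A
penalized likelihood estimator of $f^{(d)}$ then attains the minimax rate of the
problem with \emph{known} blurring functions, adaptively in both decay exponents
and with no logarithmic loss. The same holds at a fixed noise level as
$n\to\infty$, when the unobserved widths are drawn from finitely many (at least
three) separated values. For any width distribution that charges three separated
intervals of a fixed compact range, we obtain uniform consistency, and a
polynomial rate for a class of kernels containing the boxcar, defocus and
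Laplace blurs. Two channels do not suffice when the exponents are unknown, and
the lower bound on the spectrum of $f$ cannot be relaxed by any power without
losing the rate.

\medskip\noindent
\textbf{AMS subject classifications:} Primary 62G05, 62G20; secondary 62C20.\\
\textbf{Keywords:} blind deconvolution, multichannel observations, derivative
estimation, incidental parameters, stability, minimax.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Problem statement}
The data consist of $n$ processes
\begin{equation}\label{model}
dY_v(t)=(f\star g_{\sigma_v})(t)\,dt+\epsilon\,dW_v(t),\qquad t\in\R^D,\quad
v\in\{1,\dots,n\},
\end{equation}
where $g_\sigma=\sigma^{-D}g(\cdot/\sigma)$, the $W_v$ are independent Gaussian
white noises, and $\epsilon>0$ is known. The function $f$, the kernel $g$ and
the widths $\sigma_1,\dots,\sigma_n$ are all unknown, and both $f$ and $g$ range
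over infinite-dimensional classes. We wish to estimate a given partial
derivative $f^{(d)}$ of order $d\ge0$ under the mean integrated squared error
(MISE). If the widths are equal, only $f\star g_{\sigma_1}$ can be recovered.
The question is whether heteroscedasticity alone separates the signal from the
blur, and at what statistical cost.

Fourier transforms are denoted by capital letters, as in
$F(\omega)=\int f(t)e^{-i\omega\cdot t}dt$. Thus $f\star g_\sigma$ has transform
$F(\omega)G(\sigma\omega)$. For $z\in\mathbb C^D$ we put $\jb z=1+|z|$ and
$z^2=\sum_iz_i^2$. The norm of $\mathbb L^2(\R^D)$ is $\|\cdot\|$, and
$\rho_n=n/\epsilon^2$.

\subsection{Overview of previous work}
For known blurring functions, minimax theory for multichannel deconvolution was
developed in \cite{DP,PS}. Navarro, Chesneau, Fadili and Sassi \cite{NCFS}
studied derivatives in a periodic heteroscedastic model with $D=1$. For bounded
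widths, kernels that are ordinary smooth of order $\delta$, and $f^{(d)}$ in a
Besov ball $\mathbf B^s_{p,r}$ with $p\ge2$, their rate is
$n^{-2s/(2s+2\delta+2d+1)}$. They leave two problems open: unknown blurring
functions, and higher dimensions.

Polynomial minimax rates for an unknown nonparametric kernel usually rest on
extra data, such as a noisy observation of the kernel \cite{HR,Ben} or a known
test pattern \cite{HQ}. Without such data, multichannel methods exploit the
cross relation of Xu, Liu, Tong and Kailath \cite{XLTK}, and their guarantees
concern filters in finite-dimensional models; see \cite{LTR}. In density
deconvolution, an unknown error law can be handled through replicates
\cite{LV,DM,CK} or independent error coordinates \cite{GLL}. The polynomial
rates of \cite{LV,CK} need zero-free characteristic functions, while the minimax
rates of \cite{GLL,CGL}, which allow general errors, are logarithmic.

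The closest work is that of Delbracio, Almansa, Morel and Mus\'e \cite{DAMM}.
They recover the point spread function of a camera from two photographs taken at
different distances, as an infinite convolution product. The ratio of the two
scales is available there from the geometry of the pictures. In \eqref{model}
the signal is not rescaled, so the ratios have to be inferred from the blur
itself.

\subsection{Contributions and relation to prior work}
We address both problems of \cite{NCFS} for blurring functions with a common
unknown shape. The signal and the kernel are assumed to be exponentially
localized and ordinary smooth in the two-sided sense of
Section~\ref{sec:classes}, which permits spectral zeros. The results are as
follows.
\begin{itemize}
\item Three channels with separated widths determine $f$ and the three blurring
functions. The H\"older stability exponent for $f^{(d)}$ is the same as for a
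known kernel (Theorem~\ref{th:stab}).
\item The known-kernel minimax rate $\rho_n^{-2s/(2s+2\delta+2d+D)}$ is attained
without knowledge of $g$, the widths, $s$ or $\delta$. This holds for three
channels as $\epsilon\to0$. It also holds in the regime of \cite{NCFS}, with
$\epsilon$ fixed and $n\to\infty$, when the widths are drawn from finitely many
separated values and the channels are unlabelled (Theorems~\ref{th:up} and
\ref{th:low}(i)).
\item If every channel has its own random width, estimation at a fixed noise
level remains uniformly consistent, provided the width distribution charges
three separated intervals. The rate is polynomial under an additional condition
on the kernel (Theorem~\ref{th:gen}). We do not determine the optimal exponent
in this case.
\item The lower bound on the spectrum of $f$ cannot be relaxed by any power
(Theorem~\ref{th:low}(ii)), and the third channel is needed
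(Remark~\ref{rem:two}).
\end{itemize}
We know of no earlier minimax rate for this problem with both the shape and the
widths unknown.

Several ingredients are borrowed. We eliminate $f$ with the cross relation of
\cite{XLTK}, and we telescope across scales as in \cite{DAMM}. Our use of
cumulants goes back to Marcinkiewicz \cite{Mar}, and our division by holomorphic
functions to Ehrenpreis and H\"ormander \cite[Chapter~16]{Hor}. The estimator is
of the minimum complexity type \cite{BC,LB}, and Gaussian mixtures are compared
through Hermite polynomials as in \cite{WY}. The main new steps are a contraction
estimate that crosses the zeros of $G$ with no loss in the exponent
(Proposition~\ref{pr:chain}), a Lipschitz bound for the widths
(Proposition~\ref{pr:width}), and polynomials of bounded degree that detect
closeness to the curve $\sigma\mapsto f\star g_\sigma$ (Lemma~\ref{le:cert}).

\subsection{Paper organization}
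The function classes are introduced in Section~\ref{sec:classes}, and the
assumptions on the widths and the estimator in Section~\ref{sec:est}.
Section~\ref{sec:res} contains the theorems and Section~\ref{sec:concl} some open
questions. All the proofs are in Section~\ref{sec:proofs}.

\section{Ordinary smooth functions with spectral zeros}\label{sec:classes}

\subsection{The classes}
Fix an integer $M\ge4$, as large as desired, and let
$\mathcal T=\{z\in\mathbb C^D:|\operatorname{Im}z|<1/M\}$. Let
$\mathcal O(\gamma,m)$ be the set of real tempered distributions whose Fourier
transform $H$ is holomorphic on $\mathcal T$ and satisfies
\begin{align}
|H(z)|&\le M\jb z^{-\gamma},&&z\in\mathcal T,\label{U}\\
\max_{|j|\le m}|\partial^jH(\omega)|&\ge M^{-1}\jb\omega^{-\gamma},
&&\omega\in\R^D.\label{L}
\end{align}
Holomorphy expresses exponential localization in space. For $m=0$ the two
inequalities give the usual ordinary smoothness condition. For $m\ge1$ they
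allow zeros of order up to $m$.

A pair $(f,g)$ is \emph{admissible}, with exponents $s\in[1/M,M]$ and
$\delta\in[1,M]$, if
\[
f\in\mathcal O(\beta,M),\quad |F(0)|\ge1/M,\qquad
g\in\mathcal O(\delta,\delta),\quad G(0)=1 .
\]
Here and below
\[
\beta=s+d+D/2,\qquad u=s+d+\delta .
\]
By \eqref{U}, $f^{(d)}$ lies in a ball of $\mathbf B^s_{2,\infty}(\R^D)$. The
kernel need not be positive, symmetric or centred. The admissible class grows
with $M$.

\subsection{Examples}
Under \eqref{U}, condition \eqref{L} holds for some $m$ and $M$ whenever
$\sup_{|x|\le R}|H(\omega+x)|\ge c\jb\omega^{-\gamma}$ for some $R,c>0$ and all
$\omega$. Otherwise a sequence $\jb{\omega_k}^\gamma H(\omega_k+\cdot)$ would
converge to a nonzero holomorphic function with vanishing Taylor series.

\begin{example}[Signals]
Let $D=1$ and let $f$ have compact support and nonzero integral. If $f^{(k)}$ is
a finite measure with at least one atom, then Wiener's lemma and the preceding
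observation give $f\in\mathcal O(k,M)$ for large $M$. With $k=1$ and $d=0$, this
covers every such function of bounded variation that has a jump. In dimension
$D$, the indicator of a smooth convex body of positive curvature has
$\beta=(D+1)/2$, by stationary phase.
\end{example}

\begin{example}[Kernels]
Put $B_\gamma(z)=(1+z^2)^{-\gamma/2}$. The Laplace kernel $G=B_2$, used in
\cite{NCFS}, is admissible for large $M$. So are the boxcar ($\delta=1$), its
$k$-fold convolution power ($\delta=k$), and the defocus blur, which is the
uniform density on a ball ($\delta=(D+1)/2$).
\end{example}

\section{The blind deconvolution estimator}\label{sec:est}

\subsection{The assumptions on the widths}
All widths belong to $I=[1/M,1]$. Points or sets are called \emph{separated} if
their mutual distances are at least $1/M$. We consider three designs.
\begin{itemize}
\item[(A)] $n=3$, the three widths are separated, and $\epsilon\to0$.
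\item[(B)] $\epsilon$ is fixed and $n\to\infty$. The widths are unobserved,
independent of the noise, and i.i.d.\ with an unknown law $\mu$. This law is
carried by three or more separated points, each of mass at least $1/M$.
\item[(C)] As in (B), except that $\mu$ is any law on $I$ for which some three
separated closed intervals have mass at least $1/M$ each.
\end{itemize}
A parameter $\theta$ consists of an admissible pair and either the three widths
or the law $\mu$. We write $\Theta$ for the set of all parameters of a design,
and $\Theta(s,\delta)$ for those with exponents $(s,\delta)$. We also write
$y(\sigma)=f\star g_\sigma$. Objects attached to a second parameter carry a
tilde. Unless stated otherwise, positive constants $c,C$ depend only on $M,d,D$,
and on $\epsilon$ in designs (B) and (C).

\subsection{Penalized likelihood estimator}
\begin{lemma}\label{le:net}
For each integer $N\ge2$ there is a set $\mathcal N_N$ of at most $\exp(CN^D)$
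admissible pairs with the following property. For every admissible $(f,g)$ with
exponents $(s,\delta)$, some $(\tilde f,\tilde g)\in\mathcal N_N$ satisfies
$\sup_{\sigma\in I}\|y(\sigma)-\tilde y(\sigma)\|\le CN^{-u}$.
\end{lemma}

Let $A=2M+d+D/2$, so that $u\le\beta+\delta\le A$. In design (A), choose an
$N^{-A}$-net of the allowed triples of widths. In design (B), choose an
$N^{-A}$-net of the allowed laws for the Wasserstein distance $\mathcal W_2$. In
both cases $N^C$ points suffice. In design (C), choose a $CN^{-1/2}$-net of the
allowed laws for $\mathcal W_2$. Rounding quantile functions on a grid of mesh
$1/N$ shows that $C^N$ points suffice. Let $\Theta_N\subset\Theta$ be the
product of $\mathcal N_N$ with this net, and set
\[
\pen(N)=N+\log\card\Theta_N\le CN^D .
\]

Put $q_y(Y)=\exp\{\epsilon^{-2}(\int y\,dY-\|y\|^2/2)\}$. The likelihood
$p_\theta$ is $\prod_vq_{y(\sigma_v)}(Y_v)$ in design (A), and
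$\prod_v\int q_{y(\sigma)}(Y_v)\,d\mu(\sigma)$ in designs (B) and (C). Let
\begin{equation}\label{est}
(\widehat N,\widehat\theta)\in
\operatorname*{arg\,max}_{2\le N\le\rho_n,\ \theta\in\Theta_N}
\{\log p_\theta-2\pen(N)\},
\end{equation}
and let $\widehat f$ be the signal component of $\widehat\theta$. The estimator
of $f^{(d)}$ is $\widehat f^{(d)}$. It uses $M$, $d$, $\epsilon$ and the type of
design, but not $s$ or $\delta$. We make no claim of computational efficiency.

\section{Minimaxity results}\label{sec:res}

\subsection{Stability from three channels}
The upper bounds rest on a deterministic inequality.

\begin{theorem}\label{th:stab}
Let $(f,g)$ be admissible with exponents $(s,\delta)$, and let
$\sigma_1,\sigma_2,\sigma_3\in I$ be separated. Let $(\tilde f,\tilde g)$ be
admissible with any exponents, and let
$\tilde\sigma_1,\tilde\sigma_2,\tilde\sigma_3\in I$. Then
\[
\|f^{(d)}-\tilde f^{(d)}\|\le C\Big(\max_{v\le3}
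\|f\star g_{\sigma_v}-\tilde f\star\tilde g_{\tilde\sigma_v}\|
\Big)^{s/(s+d+\delta)} .
\]
If the right-hand side is zero, then $f=\tilde f$ and
$g_{\sigma_v}=\tilde g_{\tilde\sigma_v}$ for $v=1,2,3$.
\end{theorem}

In particular, the translation ambiguity of ordinary blind deconvolution is
absent.

\begin{remark}\label{rem:two}
The statement fails for two channels when $M$ is large. Take $F=B_\beta$,
$G(z)=B_1(z)B_1(z/2)$ and widths $(1,1/2)$. The same two blurred signals arise
from $\tilde F(z)=B_\beta(z)B_1(z/2)$, $\tilde G=B_1$ and widths $(1,1/4)$. The
two pairs in this example have different exponents.
\end{remark}

\subsection{Minimax upper bounds for the MISE}
\begin{theorem}\label{th:up}
In designs (A) and (B), the estimator \eqref{est} satisfies
\[
\sup_{\theta\in\Theta(s,\delta)}\E\|\widehat f^{(d)}-f^{(d)}\|^2\le C\varphi_n,
\qquad \varphi_n=\rho_n^{-2s/(2s+2\delta+2d+D)},
\]
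for all $s\in[1/M,M]$, all $\delta\in[1,M]$ and all $\rho_n\ge C$.
\end{theorem}

For $D=1$ this is the rate of \cite{NCFS} for known blurring functions with
bounded widths.

In design (C), each new channel may bring a new width, and no individual width
can be estimated consistently. To obtain a rate we use the condition
\begin{equation}\label{Mel}
|\mathcal M(T)|\ge M^{-1}\jb T^{-M}\quad(T\in\R),\qquad
\mathcal M(T)=\int_{\R^D}G(\omega)|\omega|^{1/2+iT-D}d\omega .
\end{equation}
For bounded, compactly supported $g$ and $\zeta=1/2+iT$, the Riesz formula gives
\[
\mathcal M(T)=2^\zeta\pi^{D/2}\frac{\Gamma(\zeta/2)}{\Gamma((D-\zeta)/2)}
\int g(t)|t|^{-\zeta}dt .
\]
The last integral equals $D/(D-\zeta)$ for the uniform density on the unit ball.
Hence \eqref{Mel} holds, for large $M$, for the boxcar and defocus blurs. It
persists under small smooth perturbations with compact support away from the
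origin.

\begin{theorem}\label{th:gen}
In design (C), the estimator \eqref{est} satisfies
\[
\sup_{\theta\in\Theta}\E\|\widehat f^{(d)}-f^{(d)}\|^2\longrightarrow0 .
\]
Moreover $\E\|\widehat f^{(d)}-f^{(d)}\|^2\le Cn^{-c}$, uniformly over the
$\theta\in\Theta$ whose kernel satisfies \eqref{Mel} or is the Laplace kernel
$G=B_2$.
\end{theorem}

The estimator is not told whether either condition holds.

\subsection{Minimax lower bounds for the MISE}
Part (i) below shows that $\varphi_n$ cannot be improved even if the blurring
functions are revealed. The other two parts explain why we do not work on a full
Besov ball.

\begin{theorem}\label{th:low}
Fix $s>0$, $\delta\ge1$ and $\beta^*>\beta$. Let $M$ be large enough in terms of
these numbers and of $d,D$. Consider design (A) or (B) with $\rho_n$ large. The
minimax MISE for $f^{(d)}$ over $\Theta(s,\delta)$ is at least
\begin{itemize}
\item[(i)] $c\varphi_n$, even if $g$ is any fixed admissible kernel of exponent
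$\delta$ and all the $g_{\sigma_v}$ are known;
\item[(ii)] $c\rho_n^{-s/(\beta^*+\delta)}$, if $F$ is required to satisfy
\eqref{L} only with the exponent $\beta^*$;
\item[(iii)] $c(\log\rho_n)^{-s}$, if $F$ is not required to satisfy \eqref{L}.
\end{itemize}
Here $c$ may also depend on $\beta^*$.
\end{theorem}

Since $\varphi_n=\rho_n^{-s/(\beta+\delta)}$, the loss in (ii) is polynomial for
every $\beta^*>\beta$.

\section{Conclusion and perspectives}\label{sec:concl}
On the classes of Section~\ref{sec:classes}, and in designs (A) and (B), not
knowing the kernel and the widths costs only a constant factor in the minimax
risk. Variation of the width across channels takes the place of a calibration
experiment.

Three questions remain. The first is the optimal rate in design (C), and in
particular whether it is polynomial for every admissible kernel. The second is
whether the nonlinear rates of block thresholding on $\mathbf B^s_{p,r}$, $p<2$,
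survive in the blind problem under a suitable spectral condition. The third is
to reach $\varphi_n$ with a fast algorithm. The proof of Theorem~\ref{th:stab}
suggests one for design (A): find the widths from cumulants, then solve one
linear equation for $G$ and another for $F$.

\section{Proofs}\label{sec:proofs}
In this section we also use \eqref{U} and \eqref{L} with the factors $M$ and
$M^{-1}$ replaced by constants $C$ and $c$. In that form they are preserved by
$H\mapsto H(\lambda\,\cdot)$ for $c\le\lambda\le1$. By Cauchy's inequalities,
the derivatives of $H$ satisfy \eqref{U} on any thinner tube. Since
$u\ge1+1/M$, it follows that
\begin{equation}\label{lip}
\|y(\sigma)\|\le C,\qquad\|y(\sigma)-y(\sigma')\|\le C|\sigma-\sigma'|,
\qquad\sigma,\sigma'\in I .
\end{equation}
We set $b=1/(2M)$.

\subsection{Preparatory results}
Let $B(\omega,r)$ denote an open ball of $\mathbb C^D$. For $V$ holomorphic on
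$\mathcal T$, $\omega\in\R^D$ and $r\le1/M$, put
\[
V^*_r(\omega)=\sup_{B(\omega,r)}|V|,\qquad
\|V\|_{\gamma,r}=\|\jb\cdot^\gamma V_r^*\| .
\]
For fixed $r$, bounded $\gamma$ and $c\le\lambda\le1$, the definition gives
\begin{equation}\label{facts}
V^*_{r/2}(\omega)\le C\jb\omega^{-\gamma}\|V\|_{\gamma,r},\qquad
\|V(\lambda\,\cdot)\|_{\gamma,r}\le C\|V\|_{\gamma,r}.
\end{equation}

\begin{lemma}[Interpolation]\label{le:int}
There is a constant $R\in(0,1/(2M)]$ with the following property. If
$1\le u_0\le A$, $U$ is holomorphic with $|U(z)|\le C\jb z^{-u_0-D/2}$ on
$\mathcal T$, and $\|U\|\le\Delta\le1$, then
$\|U\|_{b,R}\le C\Delta^{1-b/u_0}$.
\end{lemma}

\begin{proof}
Let $\vartheta=b/(2A)$ and $R=\vartheta/(4M)$. Fix $\omega$, and put
$V(z)=U(z)e^{-(z-\omega)^2}$ and $a(\omega)=\|V\|$. By Fubini's theorem,
$\|a\|\le C\Delta$. The Plancherel and H\"older inequalities show that
$x\mapsto\|V(\cdot+ix)\|$ is log-convex on $|x|<1/M$. Thus, for $|x|\le2R$,
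\[
\|V(\cdot+ix)\|\le\|V\|^{1-\vartheta}\|V(\cdot+ix/\vartheta)\|^\vartheta
\le Ca(\omega)^{1-\vartheta}\jb\omega^{-\vartheta(u_0+D/2)} .
\]
By the mean value inequality, $U_R^*(\omega)$ obeys the same bound. H\"older's
inequality and the assumed bound on $U$ now show that the $\mathbb L^2$ norm of
$U^*_R$ on $\{2^j\le\jb\omega<2^{j+1}\}$ is at most
\[
C\min\big(\Delta^{1-\vartheta}2^{-j\vartheta u_0},\,2^{-ju_0}\big).
\]
Multiply by $2^{jb}$ and sum, splitting at $2^j=\Delta^{-1/u_0}$. Both parts are
geometric because $\vartheta u_0\le b/2$ and $u_0-b\ge1/2$.
\end{proof}

\begin{lemma}[Division]\label{le:div}
Let $V,H_1,\dots,H_k$ be holomorphic on $B(\omega,R)$ and let $r\le R/6$.
Suppose that $|H_i|\le1$ on $B(\omega,R)$ and $(H_i)^*_r(\omega)\ge\kappa_i>0$.
Then
\[
V_r^*(\omega)\le(\kappa_1\cdots\kappa_k)^{-q}\,(H_1\cdots H_kV)^*_R(\omega),
\qquad q=(1+4r/R)^{2D}.
\]
\end{lemma}

\begin{proof}
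Take $z\in B(\omega,r)$, and $z_i$ in the closure of this ball with
$|H_i(z_i)|\ge\kappa_i$. Then
$B(z,R/2)\subset B(z_i,R/2+2r)\subset B(\omega,R)$. The function $-\log|H_i|$ is
nonnegative and superharmonic, so its mean over $B(z,R/2)$ is at most
$q\log(1/\kappa_i)$. Finally, $\log|V(z)|$ is at most the mean of
$\log|H_1\cdots H_kV|-\sum_i\log|H_i|$ over $B(z,R/2)$.
\end{proof}

By Cauchy's inequalities, \eqref{L} implies
$H_r^*(\omega)\ge c\jb\omega^{-\gamma}$ for each fixed $r$. Suppose that each
$H_i$ satisfies \eqref{U} and \eqref{L} with exponent $\gamma_i$ and $m\le M$.
Then Lemma~\ref{le:div} gives
\begin{equation}\label{div}
\|V\|_{\gamma,R/6}\le C_{k,R}\,
\|H_1\cdots H_kV\|_{\gamma+\gamma_1+\dots+\gamma_k,R}.
\end{equation}

\begin{proposition}[The widths]\label{pr:width}
Let $(f,g)$ be admissible and let $\sigma_1,\sigma_2,\sigma_3\in I$ be
separated. Let $\tilde F,\tilde G$ be holomorphic and bounded by $C$ on
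$\mathcal T$, with $|\tilde F(0)|\ge1/M$ and $\tilde G(0)=1$. Let
$\tilde\sigma_v\in I$, and put
$U_v=FG(\sigma_v\cdot)-\tilde F\tilde G(\tilde\sigma_v\cdot)$. Then, for each
fixed $r\in(0,1/M]$,
\[
\max_v|\sigma_v/\sigma_1-\tilde\sigma_v/\tilde\sigma_1|\le C\eta,
\qquad\text{where }\eta=\max_v(U_v)^*_r(0).
\]
\end{proposition}

\begin{proof}
Write $\lambda=\sigma_2/\sigma_1$ and $\nu=\sigma_3/\sigma_1$. Let $K_j$ be the
homogeneous term of degree $j$ in the Taylor series of $\log G(\sigma_1z)$, and
let $|K_j|$ be the largest modulus of its coefficients. On a fixed small ball
around $0$, the functions $F,\tilde F$ are bounded away from $0$ and
$G,\tilde G$ are close to $1$. There the logarithms of
$G(\sigma_vz)/G(\sigma_1z)$ and
$\tilde G(\tilde\sigma_vz)/\tilde G(\tilde\sigma_1z)$ differ by at most $C\eta$.
Hence
\begin{equation}\label{cum}
|(\lambda^j-1)K_j-(\tilde\lambda^j-1)\tilde K_j|
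+|(\nu^j-1)K_j-(\tilde\nu^j-1)\tilde K_j|\le C_j\eta .
\end{equation}
Eliminating $\tilde K_j$ gives $|\Psi(j)|\,|K_j|\le C_j\eta$, where
\[
\Psi(x)=(\lambda^x-1)(\tilde\nu^x-1)-(\nu^x-1)(\tilde\lambda^x-1).
\]

Suppose that the conclusion fails. Then $\eta/\tau\to0$ along a sequence, where
$\tau=|\log(\tilde\lambda/\lambda)|+|\log(\tilde\nu/\nu)|$. Pass to a
subsequence along which all the widths converge and $G$ converges locally
uniformly. The limit of $G$ is not of the form $e^P$ with $P$ a polynomial.
Indeed, \eqref{U} and \eqref{L} would force $\operatorname{Re}P$ to tend to
$-\infty$ on $\R^D$ at most logarithmically fast. So $K_j$ has a nonzero limit
for all $j$ in an infinite set $J$, and $\Psi(j)/\tau\to0$ for $j\in J$. We use
the same letters for the limits.

\emph{Case 1: $\tau$ has a positive limit.} The limit $\Psi$ is a real
exponential sum with infinitely many real zeros, so it vanishes identically. By
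\eqref{cum}, neither $\tilde\lambda$ nor $\tilde\nu$ equals $1$. The
coefficients of $x^2$ and $x^3$ in $\Psi$ give
\[
\log\lambda\,\log\tilde\nu=\log\nu\,\log\tilde\lambda,\qquad
\log\lambda+\log\tilde\nu=\log\nu+\log\tilde\lambda .
\]
The first equation says that
$(\tilde\lambda,\tilde\nu)=(\lambda^a,\nu^a)$ for some $a$. Since
$\lambda\ne\nu$, the second gives $a=1$. This is a contradiction.

\emph{Case 2: $\tau\to0$.} We may assume that
$\tau^{-1}(\log(\tilde\lambda/\lambda),\log(\tilde\nu/\nu))\to(a_1,a_2)\ne0$.
Taking the limit of $\Psi(j)/(j\tau)$ yields
\[
(a_2-a_1)(\lambda\nu)^j-a_2\nu^j+a_1\lambda^j=0,\qquad j\in J .
\]
The numbers $\lambda\nu,\nu,\lambda$ are positive and distinct, so $a_1=a_2=0$.
This is again a contradiction.
\end{proof}

\begin{proposition}[The dilation equation]\label{pr:chain}
Let $G$ satisfy \eqref{U} and \eqref{L} with exponent $\delta\in[1,M]$ and
$m=\delta$, and let $G(0)=1$. Let $\lambda\in[1/M,1-1/M]$ and
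$D/2+b\le\gamma\le C$, and fix $R\in(0,1/M]$. There are constants $r\le R$ and
$C$ such that every bounded holomorphic $E$ on $\mathcal T$ with $E(0)=0$
satisfies
\[
\|E\|_{-\gamma,r}\le C\|S\|_{\delta-\gamma,R},\qquad
S(z)=G(\lambda z)E(z)-G(z)E(\lambda z).
\]
\end{proposition}

\begin{proof}
Put $R_1=R/6$. Fix $r\le R_1/6$ so small that $q=(1+4r/R_1)^{2D}$ satisfies
$(q-1)M\le b/2$. The norm $X=\|E\|_{-\gamma,r}$ is finite because $\gamma>D/2$.
Let $\Lambda=\lambda^{-k}$, with $k$ large and to be chosen. In this proof, only
the constants written $C_k$ depend on $k$. Put
\[
S_k(z)=G(z/\Lambda)E(z)-G(z)E(z/\Lambda).
\]
Telescoping $E/G$ along $z,\lambda z,\dots,\lambda^kz$ and clearing denominators
gives
\[
S_k(z)\prod_{0<i<k}G(\lambda^iz)=\sum_{j=0}^{k-1}S(\lambda^jz)
\prod_{\substack{0\le i\le k\\ i\ne j,j+1}}G(\lambda^iz).
\]
Every product here has $k-1$ factors. By \eqref{div}, \eqref{U} and
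\eqref{facts},
\begin{equation}\label{Sk}
\|S_k\|_{\delta-\gamma,R_1}\le C_k\|S\|_{\delta-\gamma,R}.
\end{equation}

Fix $c_0\in(0,r/8]$ such that $|G|\ge1/2$ on $|\omega|\le c_0$. For given
$\omega$, the function $H(z)=c\jb{\omega/\Lambda}^\delta G(z/\Lambda)$ is bounded
by $1$ on $B(\omega,R_1)$. It satisfies $H^*_r(\omega)\ge\kappa(\omega)$, where
\[
\kappa(\omega)=c\ \text{ if }|\omega|\le c_0\Lambda,\qquad
\kappa(\omega)=c\Lambda^{-\delta}\ \text{ otherwise}.
\]
The second bound follows from \eqref{L} with $m=\delta$ and Cauchy's
inequalities. Lemma~\ref{le:div} now gives
\begin{equation}\label{step}
E^*_r(\omega)\le Z(\omega)+C_k\jb\omega^\delta(S_k)^*_{R_1}(\omega),\qquad
Z(\omega)=C\kappa(\omega)^{-q}\frac{\jb{\omega/\Lambda}^\delta}{\jb\omega^\delta}
E^*_{R_1/\Lambda}(\omega/\Lambda).
\end{equation}
Take $k$ so large that $R_1/\Lambda\le r/8$.

Let $|\omega|\le c_0\Lambda$. By \eqref{facts}, $|E|\le CX$ on $B(0,r/2)$. Since
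$E(0)=0$, the Schwarz lemma gives
$E^*_{R_1/\Lambda}(\omega/\Lambda)\le CX\jb\omega/\Lambda$. As $\delta\ge1$, we
get $Z(\omega)\le CX/\Lambda$.

Let $|\omega|>c_0\Lambda$. Then $\jb{\omega/\Lambda}\le C\jb\omega/\Lambda$, and
so
\[
\jb\omega^{-\gamma}Z(\omega)\le
C\Lambda^{(q-1)\delta-\gamma}\jb{\omega/\Lambda}^{-\gamma}E_r^*(\omega/\Lambda).
\]

Integrating over the two regions gives
\[
\|\jb\cdot^{-\gamma}Z\|\le
C\big(\Lambda^{-1}+\Lambda^{(q-1)\delta-\gamma+D/2}\big)X\le C\Lambda^{-b/2}X .
\]
Choose $k$ so that this is at most $X/2$ for all allowed $\lambda$. The result
follows from \eqref{step} and \eqref{Sk}.
\end{proof}

\subsection{Proof of Theorem \ref{th:stab}}
Define $U_v$ as in Proposition~\ref{pr:width}, and let $\Delta>0$ be any upper
bound for $\max_v\|U_v\|$. We may assume that $\Delta$ is small, because
$\|f^{(d)}\|$ and $\|\tilde f^{(d)}\|$ are bounded. Relabel the channels so that
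$\sigma_1$ is the largest width. Then
$\lambda=\sigma_2/\sigma_1\in[1/M,1-1/M]$. Put $G_1=G(\sigma_1\cdot)$,
$\tilde G_1=\tilde G(\tilde\sigma_1\cdot)$ and $E=\tilde G_1-G_1$.

\paragraph{Step 1: a general inequality.}
In this step we use only the following facts about $\tilde F$ and $\tilde G$.
They satisfy $|\tilde F(0)|\ge1/M$, $\tilde G(0)=1$, and \eqref{U} with
exponents $\beta_0$ and $\delta_0$, where $D/2+1/M\le\beta_0\le\beta$ and
$1\le\delta_0\le\delta$. Put
\[
u_0=\beta_0+\delta_0-D/2,\qquad\eta=\Delta^{1-b/u_0},\qquad
\gamma=\beta+\delta-\delta_0-b\ge D/2+b .
\]
We claim that, for a constant $r>0$,
\begin{equation}\label{core}
\|E\|_{-\gamma,r}+\|F-\tilde F\|_{b-\delta-(u-u_0),\,r/6}\le C\eta .
\end{equation}

Lemma~\ref{le:int} gives $\|U_v\|_{b,R}\le C\eta$. By \eqref{facts} and
Proposition~\ref{pr:width}, $|\lambda-\tilde\lambda|\le C\eta$, where
$\tilde\lambda=\tilde\sigma_2/\tilde\sigma_1$. For $|\operatorname{Im}z|<R$ we
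therefore have
\[
|\tilde F(z)|\,|\tilde G_1(\tilde\lambda z)-\tilde G_1(\lambda z)|
\le C\eta\jb z^{1-u_0-D/2}.
\]
Since $u_0\ge1+2b$, the function
$U=FG_1(\lambda\,\cdot)-\tilde F\tilde G_1(\lambda\,\cdot)$ satisfies
$\|U\|_{b,R}\le C\eta$.

Let $S=G_1(\lambda\,\cdot)E-G_1E(\lambda\,\cdot)$. We have the cross relation
\[
FS=U\tilde G_1-U_1\tilde G_1(\lambda\,\cdot).
\]
Dividing by $F$ with \eqref{div} gives $\|S\|_{b+\delta_0-\beta,R/6}\le C\eta$.
As $b+\delta_0-\beta=\delta-\gamma$, Proposition~\ref{pr:chain} bounds the first
term of \eqref{core}.

Next, $G_1(F-\tilde F)=U_1+\tilde FE$. The right-hand side has norm at most
$C\eta$ for the weight $\beta_0-\gamma=b-(u-u_0)\le b$ and the radius $r$.
Dividing by $G_1$ with \eqref{div} completes the proof of \eqref{core}.

\paragraph{Step 2: comparison of the exponents.}
Apply Step~1 with $\beta_0=\min(\beta,\tilde\beta)$ and
$\delta_0=\min(\delta,\tilde\delta)$. If all the $U_v$ vanish, letting
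$\Delta\to0$ gives $F=\tilde F$ and $E=0$. Together with
Proposition~\ref{pr:width}, this proves the last assertion of the theorem.

In general, \eqref{core} and \eqref{facts} bound the derivatives of order at
most $M$ of $E$ and of $F-\tilde F$ by $C\Delta^{1/2}\jb\omega^C$. Using
\eqref{L} for $G_1$ and \eqref{U} for $\tilde G_1$, we get
\[
c\jb\omega^{-\delta}\le C\jb\omega^{-\tilde\delta}+C\Delta^{1/2}\jb\omega^C .
\]
Evaluate this at $|\omega|=\Delta^{-c_1}$ with $c_1$ small, and argue in the
same way for $F$. We obtain
\begin{equation}\label{expo}
\max(\delta-\tilde\delta,\ \beta-\tilde\beta)\le C/\log(1/\Delta).
\end{equation}

\paragraph{Step 3: the sharp exponent.}
Let $F^\circ=\tilde Fe^{-\Delta^2z^2}$ and $G^\circ=\tilde Ge^{-\Delta^2z^2}$.
By \eqref{expo}, these functions satisfy \eqref{U} with the exponents $\beta$
and $\delta$ and a uniform constant. Replacing $(\tilde F,\tilde G)$ by
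$(F^\circ,G^\circ)$ changes each $U_v$ by at most $C\Delta$ in $\mathbb L^2$,
because $1-e^{-x^2}\le|x|$ and $\tilde u\ge1+1/M$. Step~1 with $u_0=u$ gives
\[
\|\jb\cdot^{b-\delta}(F-F^\circ)\|\le C\Delta^{1-b/u}.
\]
Split the frequencies at $|\omega|=N=\Delta^{-1/u}$. Below $N$ we have
$|F^\circ-\tilde F|\le\Delta^2N^2|\tilde F|$, and above $N$ we use \eqref{U}.
Hence
\[
\|f^{(d)}-\tilde f^{(d)}\|\le
C\big(N^{d+\delta-b}\Delta^{1-b/u}+\Delta^2N^2+N^{-s}+N^{-\tilde s}\big).
\]
The first term equals $N^{-s}$. The second is at most $N^{-2s}$, since
$u\ge s+1$. The last is at most $CN^{-s}$ by \eqref{expo}. As
$N^{-s}=\Delta^{s/u}$, the theorem follows. \qed

\subsection{Proof of Theorem \ref{th:up}}
\begin{proof}[Proof of Lemma \ref{le:net}]
Divide the ranges of $\beta$ and $\delta$ into intervals of length at most
$1/\log N$. Within one interval, the weights $\jb\omega^{-\gamma}$ are
comparable on $\jb\omega\le N$. Cover this ball by cubes of a small fixed side.
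On the cube centred at $\omega$, a function satisfying \eqref{U} is determined
to within $C\jb\omega^{-\gamma}(\jb\omega/N)^A$ by $C\ell^D$ Taylor
coefficients, each given to $C\ell$ binary digits, where
$\ell=\log(CN/\jb\omega)$. The sum of $\ell^{D+1}$ over the cubes is at most
$CN^D$.

Doing this for both $F$ and $G$ divides the admissible pairs into at most
$\exp(CN^D)$ cells. Choose one pair in each nonempty cell. For two pairs in the
same cell, the products $F(\omega)G(\sigma\omega)$ differ by at most
$CN^{-\beta-\delta}$ on $\jb\omega\le N$, since $A\ge\beta+\delta$. Outside this
ball each product has norm at most $CN^{-u}$. The lemma follows because
$\beta+\delta-D/2=u$.
\end{proof}

Let $\mathcal A$ denote the Hellinger affinity and $K$ the Kullback--Leibler
divergence. For every $N\le\rho_n$ and $\theta_0\in\Theta_N$, the estimator
satisfies the bound of \cite{BC,LB},
\begin{equation}\label{mdl}
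\E\big[-2\log\mathcal A(\mathbb P_\theta,\mathbb P_{\widehat\theta})\big]
\le K(\mathbb P_\theta,\mathbb P_{\theta_0})+2\pen(N).
\end{equation}
Indeed, by \eqref{est} the variable in brackets is at most
\[
\log\frac{p_\theta}{p_{\theta_0}}+2\pen(N)+
2\log\sum_{N'}\sum_{\theta'\in\Theta_{N'}}
\frac{e^{-\pen(N')}\sqrt{p_{\theta'}/p_\theta}}
{\mathcal A(\mathbb P_\theta,\mathbb P_{\theta'})} .
\]
The double sum has expectation at most $1$, and Jensen's inequality gives
\eqref{mdl}.

\paragraph{Design (A).}
Here $K=-4\log\mathcal A
=(2\epsilon^2)^{-1}\sum_v\|y(\sigma_v)-\tilde y(\tilde\sigma_v)\|^2$. Take
$N=\lceil\rho_n^{1/(2u+D)}\rceil$. By \eqref{mdl}, Lemma~\ref{le:net} and
\eqref{lip},
\[
\E\max_v\|y(\sigma_v)-\widehat y(\widehat\sigma_v)\|^2
\le C(N^{-2u}+N^D/\rho_n)\le C\rho_n^{-2u/(2u+D)} .
\]
Theorem~\ref{th:stab} and Jensen's inequality bound the MISE by
$C\rho_n^{-2s/(2u+D)}=C\varphi_n$.

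\paragraph{Design (B).}
Let $\hel(\theta,\tilde\theta)$ be the Hellinger distance between the laws of a
single channel, normalized so that $\hel^2$ is two minus twice their affinity.
Then $-2\log\mathcal A(\mathbb P_\theta,\mathbb P_{\tilde\theta})\ge n\hel^2$.
Coupling the widths and using the convexity of $K$ and \eqref{lip}, we get
\[
K(\mathbb P_\theta,\mathbb P_{\tilde\theta})\le
Cn\Big(\sup_{\sigma\in I}\|y(\sigma)-\tilde y(\sigma)\|^2
+\mathcal W_2^2(\mu,\tilde\mu)\Big).
\]
Optimizing \eqref{mdl} over $N$ therefore gives
\begin{equation}\label{hel}
\E\hel^2(\theta,\widehat\theta)\le Cn^{-2u/(2u+D)}\ \text{ in (B)},\qquad
\E\hel^2(\theta,\widehat\theta)\le Cn^{-1/(D+1)}\ \text{ in (C)}.
\end{equation}

\begin{lemma}[Moments]\label{le:mom}
Let $\Pi$ be the orthogonal projection onto a $k$-dimensional subspace of real
$\mathbb L^2$. Let $\Phi$ be a polynomial of degree at most $p$ on this
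subspace, with coefficients bounded by $B$ in an orthonormal basis. Then
\[
\Big|\int\Phi(\Pi y(\sigma))\,d\mu-\int\Phi(\Pi\tilde y(\sigma))\,d\tilde\mu\Big|
\le C_pBk^p\,\hel(\theta,\tilde\theta).
\]
\end{lemma}

\begin{proof}
Given $\sigma$, the $k$ coordinates of a channel are independent normal
variables with variance $\epsilon^2$ and bounded means. Each monomial in these
means has an unbiased estimator $T$, a product of Hermite polynomials, with
second moment at most $C_p$. By the Cauchy--Schwarz inequality,
$|\E_\theta T-\E_{\tilde\theta}T|\le
\hel\,(2\E_\theta T^2+2\E_{\tilde\theta}T^2)^{1/2}$. There are at most
$(k+1)^p$ monomials.
\end{proof}

Separated widths satisfy $\|y(\sigma)-y(\sigma')\|\ge c$. Otherwise Montel's
theorem would give limits with $F(0)\ne0$ and
$G(\sigma\,\cdot)=G(\sigma'\cdot)$, where $\sigma\ne\sigma'$. This forces
$G\equiv1$, contrary to \eqref{U}.

Let $\sigma$ be an atom of $\mu$. Let $\mathcal P$ list the vectors $y(\sigma')$
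for the other atoms of $\mu$, and the vectors $\tilde y(\tilde\sigma)$ for all
the atoms of $\tilde\mu$. It has at most $2M$ entries. For $w\in\mathcal P$
choose a unit vector $e_w$ with $(y(\sigma)-w,e_w)=\|y(\sigma)-w\|$, where
$(\cdot,\cdot)$ is the inner product. Put
\[
\Phi(x)=\prod_{w\in\mathcal P}(x-w,e_w).
\]
Then $\int\Phi(\tilde y)\,d\tilde\mu=0$, while
$\int\Phi(y)\,d\mu=\mu\{\sigma\}\prod_w\|y(\sigma)-w\|$. By separation, all the
factors but at most one exceed a constant. Lemma~\ref{le:mom} gives
\[
\min_{\tilde\sigma\in\operatorname{supp}\tilde\mu}
\|y(\sigma)-\tilde y(\tilde\sigma)\|\le C\hel .
\]
Apply this to three atoms of $\mu$. Theorem~\ref{th:stab} yields
$\|f^{(d)}-\tilde f^{(d)}\|\le C\hel^{s/u}$. We conclude with \eqref{hel} and
Jensen's inequality. \qed

\subsection{Proof of Theorem \ref{th:gen}}
\paragraph{Uniform consistency.}
The loss is bounded. By \eqref{hel}, it is enough to show that
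$\hel(\theta_k,\tilde\theta_k)\to0$ implies
$\|f_k^{(d)}-\tilde f_k^{(d)}\|\to0$. Along a subsequence of any subsequence,
the exponents converge, the Fourier transforms converge locally uniformly, and
the laws of the widths converge weakly. The limits $\theta,\tilde\theta$ belong
to $\Theta$. By dominated convergence and \eqref{lip}, the $d$-th derivatives
converge in $\mathbb L^2$, and so do the curves $y_k(\sigma)$ and
$\tilde y_k(\sigma)$, uniformly in $\sigma$.

By Lemma~\ref{le:mom}, every linear functional has the same moments under the
law of $y(\sigma)$, $\sigma\sim\mu$, as under the law of $\tilde y(\sigma)$,
$\sigma\sim\tilde\mu$. These laws have compact support, so they are equal. In
particular $y(\operatorname{supp}\mu)=\tilde y(\operatorname{supp}\tilde\mu)$.
The support of $\mu$ contains three separated points, so
Theorem~\ref{th:stab} gives $f=\tilde f$.

\paragraph{The polynomial rate.}
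We first show that under \eqref{Mel}, Lipschitz functions of the width are close
to linear functionals of the blurred signal.

\begin{lemma}\label{le:rep}
Let $(f,g)$ be admissible and assume \eqref{Mel}. Let $\tau\in(0,1/2]$, and let
$p:I\to[-1,1]$ have Lipschitz constant at most $1/\tau$. There is a real linear
functional $\ell$ on $\mathbb L^2$, of norm at most $\tau^{-C}$, such that
$|\ell(y(\sigma))-p(\sigma)|\le\tau$ on $I$.
\end{lemma}

\begin{proof}
We use the sublevel estimate of van der Corput type (see \cite{CCW}): if $\phi$
is real and $|\phi^{(k)}|\ge1$ on an interval, with $k\ge1$, then
$\{|\phi|\le a\}$ has measure at most $C_ka^{1/k}$. By \eqref{U} and \eqref{L},
on each real ball of a small fixed radius some directional derivative of
$\operatorname{Re}F$ or $\operatorname{Im}F$, of order at most $M$, exceeds
$c\jb\omega^{-\beta}$ in modulus. So for $a\le1$, the set
$\{|F(\omega)|<a\jb\omega^{-\beta}\}$ meets each such ball in measure at most
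$Ca^{1/M}$.

For $t\in(0,1/2)$, let
\[
\Omega=\big\{\omega:\ t\le|\omega|\le1/t,\
|F(\omega)|\ge t^{M(2D+1)}\jb\omega^{-\beta}\big\}.
\]
For $x\in\mathbb L^2$ with Fourier transform $X$, put
\[
\ell_T(x)=\frac1{\mathcal M(T)}\int_\Omega
\frac{X(\omega)}{F(\omega)}|\omega|^{1/2+iT-D}d\omega .
\]
This functional has norm at most $t^{-C}\jb T^M$. For $x=y(\sigma)$, the same
expression with $\R^D$ in place of $\Omega$ equals $\sigma^{-1/2-iT}$. Since
$\delta\ge1$, the regions $|\omega|<t$ and $|\omega|>1/t$ contribute at most
$Ct^{1/2}$ to the integral. The rest of $\R^D\setminus\Omega$ has measure at
most $Ct^{D+1}$, and the integrand there is at most $Ct^{-D}$. Thus
\[
|\ell_T(y(\sigma))-\sigma^{-1/2-iT}|\le Ct^{1/2}\jb T^M .
\]

Regard $\sigma^{1/2}p(\sigma)$ as a function of $\log\sigma\in[-\log M,0]$, and
extend it evenly and periodically. A Fej\'er polynomial
$\sum_Ta_T\sigma^{-iT}$ of degree $\tau^{-C}$, with $|a_T|\le1$, approximates it
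to within $\tau/(2M)$. Take $\ell=\operatorname{Re}\sum_Ta_T\ell_T$, with $t$ a
sufficiently high power of $\tau$.
\end{proof}

\begin{lemma}\label{le:cert}
Let $(f,g)$ and $(\tilde f,\tilde g)$ be admissible, and suppose that $g$
satisfies \eqref{Mel} or that $G=B_2$. Let $(a_i)$ be a uniform grid of $I$ with
sufficiently small mesh $\kappa$. There is a subspace $\mathcal V$ of dimension
at most $C/\kappa$ that contains all the $y(a_i)$ and $\tilde y(a_i)$, and a
polynomial $\Phi\ge0$ on $\mathcal V$, with the following properties. Its degree
is at most $C$, its coefficients in an orthonormal basis are at most
$\kappa^{-C}$, and, with $\Pi$ the orthogonal projection onto $\mathcal V$,
\begin{itemize}
\item[(a)] $\Phi(\Pi y(\sigma))\le1/(2M)$ for all $\sigma\in I$;
\item[(b)] if $x\in\mathcal V$ and $\Phi(x)<1$, then
$\|x-y(\sigma)\|\le C\kappa$ for some $\sigma\in[1/(2M),2]$.
\end{itemize}
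\end{lemma}

\begin{proof}
Let $\mathcal V$ be spanned by the $y(a_i)$, the $\tilde y(a_i)$, and the vectors
representing the functionals introduced below. By \eqref{lip},
$\|\Pi y(\sigma)-y(\sigma)\|\le C\kappa$.

\emph{Under \eqref{Mel}.} Let $(p_i)$ be the piecewise linear partition of unity
attached to the grid. Lemma~\ref{le:rep} with $\tau=\kappa^3$ gives functionals
$\ell_i$ for the functions $p_i$, and a functional $\ell$ for
$\sigma\mapsto\sigma$. Put $w_i=(\ell(x)-a_i)/\kappa$ and
\[
\Phi_0(x)=\sum_i\ell_i(x)^2(1+w_i^4)
+\kappa^{-2}\Big(\sum_i\ell_i(x)-1\Big)^2
+\kappa^{-2}\Big\|x-\sum_i\ell_i(x)y(a_i)\Big\|^2 .
\]
Let $x=\Pi y(\sigma)$. At most two indices have $p_i(\sigma)\ne0$, and for them
$|w_i|\le2$. The other indices contribute at most $C\kappa^{-5}\tau^2\le C$ to
the first sum. The last two terms are also bounded, by $\sum_ip_i=1$ and
\eqref{lip}. Hence $\Phi=c\Phi_0$ satisfies (a).

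Suppose that $\Phi(x)<1$. The $w_i$ have unit spacing, so
\[
\sum_i|\ell_i(x)w_i|\le\Phi_0(x)^{1/2}
\Big(\sum_i\frac{w_i^2}{1+w_i^4}\Big)^{1/2}\le C .
\]
Let $\sigma$ be the point of $I$ nearest to $\ell(x)$. Then
$|\sigma-a_i|\le\kappa|w_i|$, and \eqref{lip} gives
\[
\Big\|\sum_i\ell_i(x)y(a_i)-y(\sigma)\Big\|
\le C\kappa\sum_i|\ell_i(x)w_i|+C\Big|\sum_i\ell_i(x)-1\Big|\le C\kappa .
\]
With the last term of $\Phi_0$, this proves (b).

\emph{For $G=B_2$.} Here
$\int|t|^2y(\sigma)(t)\,dt=\int|t|^2f(t)\,dt+2D\sigma^2F(0)$. Also
$\|e^{c|t|}y(\sigma)\|\le C$, by the Paley--Wiener theorem. Truncating the first
integral to $|t|\le1/\kappa$ thus gives an affine functional $\ell$, of size at
most $\kappa^{-C}$, with $|\ell(y(\sigma))-\sigma^2|\le C\kappa$. Let $P$ be a
fixed even power of an affine function such that $P\le1/(4M)$ near $[M^{-2},1]$
and $P\ge1$ outside $[(2M)^{-2},4]$. With $X$ the Fourier transform of $x$, put
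\[
\Phi(x)=P(\ell(x))+c\kappa^{-2}
\Big\|\frac{(1+\ell(x)|\omega|^2)X-F}{1+|\omega|^2}\Big\|^2 .
\]
The norm is at most $C\kappa$ at $x=\Pi y(\sigma)$, so (a) holds for small $c$.
If $\Phi(x)<1$, then $\ell(x)=\sigma^2$ for some $\sigma\in[1/(2M),2]$. The
multiplier $(1+\sigma^2|\omega|^2)/(1+|\omega|^2)$ is then bounded below, and
(b) follows.
\end{proof}

Let $\theta$ satisfy one of the two conditions of the theorem, and let
$\tilde\theta\in\Theta$. If $\hel(\theta,\tilde\theta)\le\kappa^{C_1}$ with
$C_1$ large, then Lemma~\ref{le:mom} and (a) give
\[
\int\Phi(\Pi\tilde y(\sigma))\,d\tilde\mu(\sigma)<1/M .
\]
So each of the three separated intervals charged by $\tilde\mu$ contains a point
$\tilde\sigma_v$ with $\Phi(\Pi\tilde y(\tilde\sigma_v))<1$. By (b) and
\eqref{lip}, there are $\sigma_v\in[1/(2M),2]$ such that
$\|\tilde y(\tilde\sigma_v)-y(\sigma_v)\|\le C\kappa$.

Apply Theorem~\ref{th:stab} with the roles of the two pairs exchanged, after
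replacing $(g,\sigma_v)$ by $(g_2,\sigma_v/2)$ and enlarging $M$. Since
$\tilde s/\tilde u\ge c$, we get $\|f^{(d)}-\tilde f^{(d)}\|\le C\kappa^c$.
Choosing $\kappa$ of order $\hel^{1/C_1}$ gives
$\|f^{(d)}-\tilde f^{(d)}\|\le C\hel^{c'}$ for some $c'\in(0,1)$; this bound is
trivial when $\hel$ is not small. The rate now follows from \eqref{hel} and
Jensen's inequality. \qed

\subsection{Proof of Theorem \ref{th:low}}
We use Assouad's lemma \cite[Chapter~2]{Tsy} in the following form. Consider
hypotheses indexed by $\xi\in\{-1,1\}^m$. Suppose that the squared distance
between any two targets is at least $\alpha$ times the Hamming distance, and
that changing one sign costs a Kullback--Leibler divergence of at most $C$. Then
the minimax squared risk is at least $c\alpha m$. We reveal the widths, which
can only decrease the risk. The divergence is then at most $\rho_n/2$ times the
largest squared distance between corresponding blurred signals.

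Let $\omega_1,\dots,\omega_m$ be the points of $L\mathbb Z^D$ in $[N,3N/2]^D$,
where $L$ is a large constant. Thus $m\asymp N^D$. Put
\[
\psi_k(z)=e^{-(z-\omega_k)^2}+e^{-(z+\omega_k)^2}.
\]
On $\mathcal T$ we have $\sum_k|\psi_k(z)|\le C$ and
$N^{-\beta}\sum_k|\psi_k(z)|\le C\jb z^{-\beta}$, with constants that do not
depend on $M$.

\paragraph{Part (i).}
Let $F_\xi=B_\beta+c_1N^{-\beta}\sum_k\xi_k\psi_k$. For small $c_1$ and large
$M$, these signals are admissible. On the unit ball around $\omega_k$, the
function $\psi_k$ is at least $e^{-1}$ and at least twice the sum of the others.
We can therefore take $\alpha=cN^{2d-2\beta}$. Changing one sign moves each
blurred signal by at most $CN^{-\beta-\delta}$. With
$N=\rho_n^{1/(2\beta+2\delta)}$, the risk is at least
$cN^{2d-2\beta+D}=cN^{-2s}=c\varphi_n$.

\paragraph{Part (ii).}
Use the widths $1,1/2,1/4$, with equal probabilities in design (B). Put
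\[
q_k(z)=\sum_{j=0}^4\big(\psi_k(2^{-j}z)-\psi_k(0)\big),\qquad
Q_\xi=\exp\Big(\sum_k\xi_kq_k\Big),
\]
\[
F_*(z)=B_{\beta^*}(z)+N^{-\beta}\sum_k\psi_k(z/8),\qquad
F_\xi=F_*/Q_\xi,\qquad G_\xi=B_\delta Q_\xi .
\]
The functions $Q_\xi^{\pm1}$ are uniformly bounded on $\mathcal T$, and
$Q_\xi(0)=1$. Also $F_*\ge B_{\beta^*}$ on $\R^D$. So these pairs belong to the
enlarged class when $M$ is large.

On the unit ball around $8\omega_k$ we have $F_*\ge cN^{-\beta}$, $q_k\ge1/2$ and
$\sum_{l\ne k}|q_l|\le1/4$, for large $L$ and $N$. So again
$\alpha=cN^{2d-2\beta}$.

The blurred signal of width $\sigma$ has Fourier transform
$F_*B_\delta(\sigma\,\cdot)Q_\xi(\sigma\,\cdot)/Q_\xi$. Changing $\xi_k$ moves it
by at most
\[
C\big\|F_*B_\delta\,\big(q_k(\sigma\,\cdot)-q_k\big)\big\| .
\]
For the three widths, $q_k(\sigma\,\cdot)-q_k$ involves only the functions
$\psi_k(2^{-j}\cdot)$ with $j\in\{0,1,5,6\}$. Their centres are at distance at
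least $cN$ from those of the $\psi_l(\cdot/8)$. Hence the last display is at
most $CN^{-\beta^*-\delta}+Ce^{-cN^2}$. Taking
$N=\rho_n^{1/(2\beta^*+2\delta)}$ gives the lower bound
$cN^{-2s}=c\rho_n^{-s/(\beta^*+\delta)}$.

\paragraph{Part (iii).}
Replace $B_{\beta^*}$ by $e^{-z^2}$ in the definition of $F_*$. Changing one
sign then moves the blurred signals by at most $Ce^{-cN^2}$, and we take
$N=C\sqrt{\log\rho_n}$. \qed

\begin{thebibliography}{99}
\small
\bibitem{BC} A.~R. Barron and T.~M. Cover. Minimum complexity density
estimation. \emph{IEEE Trans. Inform. Theory} 37, 1991.

\bibitem{Ben} R. Benhaddou. Minimax adaptive wavelet estimator for the
simultaneous blind deconvolution with fractional Gaussian noise.
arXiv:1806.00558.

\bibitem{CGL} J. Capitao-Miniconi, \'E. Gassiat and L. Leh\'ericy.
Deconvolution of repeated measurements corrupted by unknown noise.
arXiv:2409.02014.

\bibitem{CCW} A. Carbery, M. Christ and J. Wright. Multidimensional van der
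Corput and sublevel set estimates. \emph{J. Amer. Math. Soc.} 12, 1999.

\bibitem{CK} F. Comte and J. Kappus. Density deconvolution from repeated
measurements without symmetry assumption on the errors. \emph{J. Multivariate
Anal.} 140, 2015.

\bibitem{DP} D. De Canditiis and M. Pensky. Simultaneous wavelet deconvolution
in periodic setting. \emph{Scand. J. Statist.} 33, 2006.

\bibitem{DM} A. Delaigle and A. Meister. Density estimation with
heteroscedastic error. \emph{Bernoulli} 14, 2008.

\bibitem{DAMM} M. Delbracio, A. Almansa, J.-M. Morel and P. Mus\'e. Subpixel
point spread function estimation from two photographs at different distances.
\emph{SIAM J. Imaging Sci.} 5(4):1234--1260, 2012.

\bibitem{GLL} \'E. Gassiat, S. Le Corff and L. Leh\'ericy. Deconvolution with
unknown noise distribution is possible for multivariate signals. \emph{Ann.
Statist.} 50, 2022.

\bibitem{HQ} P. Hall and P. Qiu. Nonparametric estimation of a point-spread
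function in multivariate problems. \emph{Ann. Statist.} 35, 2007.

\bibitem{HR} M. Hoffmann and M. Reiss. Nonlinear estimation for linear inverse
problems with error in the operator. \emph{Ann. Statist.} 36, 2008.

\bibitem{Hor} L. H\"ormander. \emph{The Analysis of Linear Partial Differential
Operators II}. Springer, 1983.

\bibitem{LTR} K. Lee, N. Tian and J. Romberg. Fast and guaranteed blind
multichannel deconvolution under a bilinear system model. arXiv:1610.06469.

\bibitem{LB} J.~Q. Li and A.~R. Barron. Mixture density estimation.
\emph{Advances in Neural Information Processing Systems} 12, 2000.

\bibitem{LV} T. Li and Q. Vuong. Nonparametric estimation of the measurement
error model using multiple indicators. \emph{J. Multivariate Anal.} 65, 1998.

\bibitem{Mar} J. Marcinkiewicz. Sur une propri\'et\'e de la loi de Gauss.
\emph{Math. Z.} 44, 1939.

\bibitem{NCFS} F. Navarro, C. Chesneau, J. Fadili and T. Sassi. Block
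thresholding for wavelet-based estimation of function derivatives from a
heteroscedastic multichannel convolution model. arXiv:1202.6316.

\bibitem{PS} M. Pensky and T. Sapatinas. Functional deconvolution in a periodic
setting: uniform case. \emph{Ann. Statist.} 37, 2009.

\bibitem{Tsy} A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}.
Springer, 2009.

\bibitem{WY} Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via
denoised method of moments. \emph{Ann. Statist.} 48, 2020.

\bibitem{XLTK} G. Xu, H. Liu, L. Tong and T. Kailath. A least-squares approach
to blind channel identification. \emph{IEEE Trans. Signal Process.} 43, 1995.
\end{thebibliography}

\end{document}
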